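\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\zz}{\mathbb{Z}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\nA}{\mathtt{A}}
\newcommand{\nC}{\mathtt{C}}
\newcommand{\nG}{\mathtt{G}}
\newcommand{\nT}{\mathtt{T}}

\begin{document}

\title[Generic Identifiability of Jukes-Cantor Mixtures]
{A Short Proof of Generic Identifiability for 3-Class Jukes-Cantor
Mixtures on Six or More Leaves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Long and Sullivant proved, with the help of extensive symbolic computation,
that the tree parameters of the $3$-class Jukes-Cantor mixture model are
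generically identifiable for binary trees with at least six leaves. We give
a short proof by hand, based on comparing the tangent spaces of two
parameterizations. The same proof shows that for $r \geq 3$ classes and
binary trees with at least $2r$ leaves, the trees, the edge parameters and
the mixing weights are all generically identifiable, up to the order of the
classes.
\end{abstract}

\maketitle

\section{Introduction}
\label{Introduction}

In a phylogenetic mixture model, the sites of a DNA alignment fall into
several hidden classes, and each class evolves along a tree of its own. Only
a weighted average of the resulting distributions is observed. The trees are
\emph{identifiable} if this average determines them, and they are
\emph{generically identifiable} if it does so for all parameters outside a
proper algebraic subset.

Identifiability for a single class is classical \cite{Chang}. For two
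classes on arbitrary binary trees, generic identifiability of the trees was
proved for the Jukes-Cantor and Kimura 2-parameter models in \cite{APRS},
and for two further group-based models in \cite{HS}, in each case for trees
with sufficiently many leaves. Many more classes can be allowed when the
trees share a suitable tripartition of their leaves \cite{KS,RS}. For three
classes and no such restriction, Long and Sullivant obtained the following
result.

\begin{thm}[{\cite[Theorem 1.1]{LS}}]
\label{MainThm}
For binary trees with $n \geq 6$ leaves, the $3$-class Jukes-Cantor mixture
model has generically identifiable tree parameters.
\end{thm}

Their proof reduces the problem to six leaves by a combinatorial case
analysis, and finds the dimensions of the mixture varieties. It then uses a
computer search for linear invariants, followed by Gr\"obner basis
calculations for the eighty-five cases that the search leaves open. We show
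that a small extension of the dimension calculation makes the reduction and
all of the computer work unnecessary. Nothing in the argument is special to
three classes, so we prove Theorem~\ref{MainThm} as the case $r=3$ of a more
general statement, which as far as we know is new.

\begin{thm}
\label{GeneralThm}
Let $r \geq 3$. For binary trees with $n \geq 2r$ leaves, the $r$-class
Jukes-Cantor mixture model has generically identifiable tree parameters and
continuous parameters, up to the order of the classes.
\end{thm}

The proof combines two existing ideas. The first comes from the dimension
theorem of Long and Sullivant \cite[Theorem 5.3]{LS}, which builds on
\cite{APRS} and on Draisma's tropical method \cite{Draisma}. They group the
Fourier coordinates by the number of leaves involved, let a different class
dominate in each group, and compare coordinates that differ in a single
edge. The second is the principle, rooted in Terracini's lemma, that a
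second decomposition of a general point forces unexpected tangency. This was
developed by Chiantini and Ciliberto \cite{CC} and by Chiantini and
Ottaviani \cite{CO}. Our infinitesimal version resembles the Hessian
criterion of \cite{COV}, and a related criterion appears in \cite{MM}. Those
criteria are stated for secants of one irreducible variety, whereas we have
to compare different joins. We prove what we need of both ideas directly.

In Section~\ref{Preliminaries}, we define the model and list the standard
facts that we use. In Section~\ref{Fourier}, we pass to Fourier coordinates
and prove four short lemmas about a single tree. In
Section~\ref{Dimension}, we show that the tangent spaces of the classes are
generically independent, and that their sum changes whenever a class is
moved other than by rescaling. Finally, in Section~\ref{Separating}, we
deduce that any two ways of writing a generic mixture have the same
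summands.

\section{Preliminaries}
\label{Preliminaries}

Fix $r \geq 3$ and $n \geq 2r$ for the rest of the paper. A \emph{tree} is
an unrooted binary tree with leaves labelled by $[n]=\{1,\ldots,n\}$. It has
$n$ leaf edges and $n-3$ internal edges.

In the Jukes-Cantor model on a tree, the state at an arbitrary root is
uniformly distributed on $\{\nA,\nC,\nG,\nT\}$. Along an edge $e$, the state
changes to each of the other three states with probability $\beta_e$. We use
$a_e = 1-4\beta_e$ as the parameter of $e$. An \emph{$r$-class mixture} is
specified by a list $\bT=(T_1,\ldots,T_r)$ of trees, which need not be
distinct, together with edge parameters for each tree and mixing weights
$\pi_i \geq 0$ of sum $1$. Its distribution is the corresponding weighted
sum of the $r$ distributions of states at the leaves. The edge parameters
and the weights are the \emph{continuous parameters}. The reader may take
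the range of $a_e$ to be $(0,1]$ or $[-\frac13,1]$, as the choice will play
no role.

\begin{defn}
\label{Identifiability}
The tree parameters are \emph{generically identifiable} if the following
holds for every list $\bT$ and all continuous parameters outside a proper
algebraic subset: any $r$-class mixture with the same distribution has the
list of trees $\bT$, after its classes are reordered. If the reordering can
be chosen to match the continuous parameters too, then these are also called
generically identifiable.
\end{defn}

Note that the second mixture in this definition is not assumed to be
generic.

From combinatorics, we use the fact that a tree is determined by its
quartets, that is, by the trees it induces on sets of four leaves
\cite[Chapter 6]{SS}. From algebraic geometry, we use only basic properties
of dimension. A proper algebraic subset of $\cc^m$ has dimension less than
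$m$, and polynomial maps do not increase dimension. If all components of a
complex variety $W$ have dimension $m$, then its singular locus
$\operatorname{Sing} W$ is an algebraic subset of dimension less than $m$,
and $W \setminus \operatorname{Sing} W$ is a complex manifold of dimension
$m$.

\section{Fourier Coordinates}
\label{Fourier}

This section concerns a single class, with tree $T$ and weight $\pi$.
Identify the four states with the elements of $\zz_2\times\zz_2$, with
$\nA=0$, and let
$$
\Omega=\{g\in(\zz_2\times\zz_2)^n : g_1+\cdots+g_n=0\}.
$$
The \emph{support} of $g$ is the set of leaves $k$ with $g_k\neq 0$, and
$|g|$ denotes its size. We view $\cc^\Omega$ as the algebra of functions on
$\Omega$, with pointwise multiplication. For an edge $e$ of $T$, put
$\chi_e(g)=0$ if the labels $g_k$ on one side of $e$ sum to zero, and
$\chi_e(g)=1$ otherwise. The choice of side does not matter. We name each
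leaf edge after its leaf, so $\chi_k(g)=1$ exactly when $g_k \neq 0$.

The Fourier-Hadamard transformation \cite{ES,StS} is an invertible linear
change of coordinates which does not depend on the tree. It sends $\pi$
times the Jukes-Cantor distribution on $T$ to the function that vanishes off
$\Omega$ and is given on $\Omega$ by
\begin{equation}
\label{monomial}
p(g)=\pi\prod_{e} a_e^{\chi_e(g)}.
\end{equation}
From now on we allow $\pi$ and the $a_e$ to be complex. Define
$$
L_T=\Bigl\{c_0+\sum_e c_e\chi_e \ :\ c_0,c_e\in\cc\Bigr\}\subseteq\cc^\Omega .
$$
If all parameters are nonzero, then $\partial p/\partial\pi=p/\pi$ and
$\partial p/\partial a_e=p\chi_e/a_e$. The partial derivatives of $p$
therefore span the space $pL_T$.

To study $L_T$, we construct elements of $\Omega$ that isolate one edge. Any
nonempty set of leaves can be given nonzero labels with sum $\nC$: use
$\nC,\ldots,\nC$ if its size is odd, and $\nG,\nT,\nC,\ldots,\nC$ if its
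size is even. Applying this to two parts of a set shows that every set of at
least two leaves is the support of an element of $\Omega$. Deleting the
endpoints of an internal edge $e$ divides the leaves into four sets, which
we call the \emph{branches} at $e$. We number them so that $B_1,B_2$ lie on
one side of $e$ and $B_3,B_4$ on the other.

\begin{lemma}
\label{switch}
Let $e$ be an internal edge, and let $U\subseteq[n]$ meet all four branches
at $e$. Then there are $g,g'\in\Omega$, both with support $U$, such that
$\chi_e(g)=0$, $\chi_e(g')=1$, and $\chi_d(g)=\chi_d(g')$ for every edge
$d\neq e$.
\end{lemma}

\begin{proof}
Choose $g$ with support $U$ and with sum $\nC$ on each branch. Obtain $g'$
by exchanging the labels $\nC$ and $\nG$ on $B_2\cup B_3$. This exchange is
a group automorphism, so the branch sums of $g'$ are $\nC,\nG,\nG,\nC$.
Hence $g,g'\in\Omega$, $\chi_e(g)=0$ and $\chi_e(g')=1$. Any other edge has
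one side contained in a single branch, and the exchange does not affect
whether the sum on that side is zero.
\end{proof}

\begin{ex}
Let $T$ have the internal edges $12|3456$, $123|456$ and $1234|56$. For
$e=123|456$ and $U=[6]$, we may take $g=\mathtt{GTCCGT}$ and
$g'=\mathtt{GTGGGT}$. Then $p(g')=a_e\,p(g)$.
\end{ex}

The next lemma says that an element of $L_T$ is determined by its values on
small parts of $\Omega$. It restates the rank calculation in the proof of
\cite[Theorem 5.3]{LS}.

\begin{lemma}
\label{levels}
Let $f=c_0+\sum_e c_e\chi_e$. Suppose that $f$ vanishes on $\{|g|\leq 2\}$,
or on $\{s-1\leq|g|\leq s\}$ for some integer $s$ with $4\leq s\leq n$. Then
all of its coefficients are zero. In particular, $\dim L_T=2n-2$.
\end{lemma}

\begin{proof}
In the first case $c_0=f(0)=0$. Evaluating $f$ at an element with support
$\{i,j\}$ shows that the sum $D_{ij}$ of the $c_e$ along the path from $i$
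to $j$ is zero. For an internal edge $e$, choose leaves $i,j,k,l$ from
$B_1,B_2,B_3,B_4$, respectively. Then $2c_e=D_{ik}+D_{jl}-D_{ij}-D_{kl}=0$.
It follows that $c_i+c_j=0$ for all leaves $i\neq j$, so the leaf
coefficients vanish too.

In the second case, apply Lemma~\ref{switch} to an internal edge $e$ and a
set of size $s$ that meets its four branches. This gives
$c_e=f(g')-f(g)=0$. Thus $f(g)=c_0+\sum_{k\in U}c_k$ whenever $g$ has
support $U$. Comparing a support $U\ni k$ of size $s$ with
$U\setminus\{k\}$ gives $c_k=0$ for each leaf $k$, and then $c_0=0$.
\end{proof}

We also need a statement about products, which will control second
derivatives.

\begin{lemma}
\label{products}
Let $f\in L_T$. Suppose that for every edge $d$, the product $f\chi_d$
agrees on $\{|g|\geq n-1\}$ with some element of $L_T$. Then $f$ is
constant.
\end{lemma}

\begin{proof}
Write $f=c_0+\sum_e c_e\chi_e$. Consider a pair $(e,k)$, where $e$ is an
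internal edge and $k$ is a leaf whose edge does not touch $e$. An internal
edge touches at most four leaf edges, and a leaf edge touches at most two of
the $n-3$ internal edges. Since $n\geq 6$, every internal edge and every
leaf occurs in such a pair.

Both $[n]$ and $[n]\setminus\{k\}$ meet all four branches at $e$. Let $g,g'$
and $h,h'$ be the elements that Lemma~\ref{switch} provides for these two
supports, respectively, and set
$$
\delta(u)=\bigl(u(g')-u(g)\bigr)-\bigl(u(h')-u(h)\bigr).
$$
For $u\in L_T$, each of the two differences is the coefficient of $\chi_e$
in $u$, so $\delta(u)=0$. The hypothesis now gives
$$
0=\delta(f\chi_k)=f(g')-f(g)=c_e,
\qquad
0=\delta(f\chi_e)=f(g')-f(h').
$$
By the first equation, the coefficients of all internal edges vanish. The
second equation then reads $c_k=0$.
\end{proof}

For completeness, we include the well-known identifiability of one class.
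Call the parameters of a class \emph{nondegenerate} if they are all nonzero
and no product of the $a_e$ over a nonempty set of edges equals $1$.

\begin{lemma}
\label{oneclass}
Two classes with nondegenerate parameters and the same function $p$ have the
same tree and the same parameters.
\end{lemma}

\begin{proof}
Fix four leaves. For each of the three ways of dividing them into two pairs,
evaluate $p$ with $\nC$ on one pair, $\nG$ on the other, and $\nA$
elsewhere. Two of these values equal $\pi$ times the product of the $a_e$
over the subtree spanned by the four leaves. For the division displayed by
$T$, the edges on the central path of that subtree are omitted, so the value
is different. Hence $p$ determines the quartets of $T$, and so determines
$T$.

Next, $\pi=p(0)$, and Lemma~\ref{switch} gives $a_e=p(g')/p(g)$ for each
internal edge $e$. Dividing out these factors, we recover
$\prod_{j\in U}a_j$ for every support $U$. The supports $[n]$ and
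$[n]\setminus\{k\}$ then give $a_k$.
\end{proof}

\section{Dimension and Tangency}
\label{Dimension}

We now turn to mixtures. It is convenient to drop the condition
$\sum\pi_i=1$ until the end of the proof. The continuous parameters for
$\bT=(T_1,\ldots,T_r)$ then form the space $\cc^m$, where $m=r(2n-2)$, and
the mixture is given by the polynomial map
$$
\phi_{\bT}:\cc^m\to\cc^\Omega,\qquad \theta\mapsto p_1+\cdots+p_r .
$$
Here $p_i$ is the function \eqref{monomial} of the $i$th class. If no
coordinate of $\theta$ is zero, the image of the differential of
$\phi_{\bT}$ at $\theta$ is
$$
\Lambda=p_1L_{T_1}+\cdots+p_rL_{T_r}.
$$
Part (a) of the following theorem is the nondefectivity of the join, found
in \cite[Theorem 5.3]{LS}. Part (b) is the extension that we need. One rank
calculation proves both.

\begin{thm}
\label{tangency}
For every list $\bT$ and all $\theta$ outside a proper algebraic subset of
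$\cc^m$, the following hold.
\begin{enumerate}
\item[(a)] The sum defining $\Lambda$ is direct.
\item[(b)] For each $i$, if $f\in L_{T_i}$ and
$p_i f L_{T_i}\subseteq\Lambda$, then $f$ is constant.
\end{enumerate}
\end{thm}

\begin{proof}
Since the classes can be reordered, it suffices to prove (a) and the case
$i=r$ of (b). Consider the homogeneous linear system
\begin{equation}
\label{system}
p_r f\chi_e=\sum_{i=1}^r p_i u_{e,i}
\qquad\text{for all edges $e$ of $T_r$},
\end{equation}
whose unknowns are an element $f\in L_{T_r}$ with constant term zero and
elements $u_{e,i}\in L_{T_i}$. Suppose that it has only the zero solution.
Then (a) follows by taking $f=0$. Part (b) follows as well, because
subtracting a constant from $f$ does not affect the hypothesis of (b).

The matrix of \eqref{system} has a row for each pair $(e,g)$ with
$g\in\Omega$, and its entries are polynomials in $\theta$. It is therefore
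enough to find one $\theta$ at which this matrix has full column rank.

For a real number $z>1$, give the $i$th class the weight $z^{i-2i^2}$, the
parameter $z^{2i}$ on each leaf edge, and the parameter $1$ on each internal
edge. Then
$$
p_i(g)=z^{2i|g|+i-2i^2},
\qquad
p_{i+1}(g)/p_i(g)=z^{2|g|-4i-1}.
$$
The last exponent is positive if $|g|>2i$ and negative if $|g|\leq 2i$.
Partition $\Omega$ into the sets
\begin{gather*}
\Omega_1=\{|g|\leq 2\},\qquad \Omega_r=\{|g|\geq 2r-1\},\\
\Omega_i=\{2i-1\leq|g|\leq 2i\}\quad\text{for }1<i<r.
\end{gather*}
For $g\in\Omega_i$ and $j\neq i$, it follows that $p_j(g)/p_i(g)\to 0$ as
$z\to\infty$.

Divide each row $(e,g)$ with $g\in\Omega_i$ by $p_i(g)$, which preserves the
rank. As $z\to\infty$, the matrix converges to that of the system
$$
u_{e,i}=0\ \text{ on }\Omega_i\quad(i<r),
\qquad\qquad
u_{e,r}=f\chi_e\ \text{ on }\Omega_r .
$$
Since $n\geq 2r$, the set $\Omega_r$ contains $\{|g|\geq n-1\}$. By
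Lemma~\ref{products}, in any solution $f$ is constant, so $f=0$. Then each
$u_{e,i}$ vanishes on $\Omega_i$, and so is zero by Lemma~\ref{levels} (with
$s=2i$ if $i\geq2$). Thus the limiting matrix has full column rank, and the
same is true of the matrix of \eqref{system} for large $z$.
\end{proof}

\section{Separating the Classes}
\label{Separating}

We first describe the mixtures that have to be excluded. Call $\theta$
\emph{good} for $\bT$ if it satisfies (a) and (b) of Theorem~\ref{tangency}
and every class has nondegenerate parameters. Let $Z_{\bT}$ be the Zariski
closure of the set of points that are not good. By Theorem~\ref{tangency},
$\dim Z_{\bT}<m$. At a good point $\dim\Lambda=m$, so the differential of
$\phi_{\bT}$ is injective. Hence the Zariski closure $W_{\bT}$ of the image
of $\phi_{\bT}$ is an irreducible variety of dimension $m$. Taking unions
over the finitely many lists $\bS$ of $r$ trees, put
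$$
W=\bigcup_{\bS}W_{\bS},
\qquad
E=\operatorname{Sing}W\ \cup\ \bigcup_{\bS}\overline{\phi_{\bS}(Z_{\bS})}.
$$
Then $E$ is an algebraic set with $\dim E<m$.

\begin{lemma}
\label{unique}
Suppose that $q=\phi_{\bT}(\theta)=\phi_{\bS}(\theta')$ and $q\notin E$.
Then $\bS=\bT$ and $\theta'=\theta$, after the classes of the second mixture
are reordered.
\end{lemma}

\begin{proof}
Since $q\notin E$, all points near $\theta$ are good for $\bT$, all points
near $\theta'$ are good for $\bS$, and $W$ is an $m$-dimensional manifold
near $q$. By the inverse function theorem, $\phi_{\bT}$ and $\phi_{\bS}$ map
such neighborhoods of $\theta$ and $\theta'$ biholomorphically onto a common
neighborhood $M$ of $q$ in $W$. We may therefore regard the summands $p_i$
of $\phi_{\bT}$ and the summands $p'_j$ of $\phi_{\bS}$ as holomorphic maps
$M\to\cc^\Omega$. At every $x\in M$ we have $x=\sum_i p_i=\sum_j p'_j$, and
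the tangent space of $M$ is
$$
\Lambda=\bigoplus_{i=1}^r p_iL_{T_i}=\bigoplus_{j=1}^r p'_jL_{S_j}.
$$

\medskip
\noindent\emph{Step 1:} Each $p'_j$ is a linear combination of the $p_i$.
\smallskip

Fix $j$ and $x\in M$. Multiplying the weight $\pi'_j$ by $1+t$, for small
$t$, traces out the path $x(t)=x+t\,p'_j(x)$ in $M$. Along this path $p'_j$
is rescaled and the other summands of $\phi_{\bS}$ are fixed, so $\Lambda$
is constant.

The derivative of $p_i(x(t))$ at $t=0$ has the form $p_if_i$ with
$f_i\in L_{T_i}$. For $u\in L_{T_i}$, the vector $p_i(x(t))\,u$ stays in the
fixed space $\Lambda$, so its derivative $p_if_iu$ lies in $\Lambda$. By
(b), $f_i$ is a scalar $\lambda_i$. Differentiating $x(t)=\sum_i p_i(x(t))$
now gives
\begin{equation}
\label{combination}
p'_j=\lambda_1p_1+\cdots+\lambda_rp_r .
\end{equation}
This holds at every $x\in M$. The $p_i$ are linearly independent by (a), so
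the $\lambda_i$ are holomorphic functions of $x$.

\medskip
\noindent\emph{Step 2:} At $q$, each $p'_j$ is a multiple of a single $p_i$.
\smallskip

This step is a form of the classical trisecant lemma. We work at $q$, and
let $P$ be the span of $p_1,\ldots,p_r$. Given $u\in L_{T_i}$, move $p_i$
with velocity $p_iu$ while keeping the other summands of $\phi_{\bT}$ fixed,
and differentiate \eqref{combination}. The derivative of the left side lies
in $p'_jL_{S_j}$. The derivative of the right side is $\lambda_ip_iu$ plus
an element of $P$. So whenever $\lambda_i\neq0$, the image of $p'_jL_{S_j}$
in $\Lambda/P$ contains the image of $p_iL_{T_i}$. By (a), the images of the
spaces $p_iL_{T_i}$ are independent, and each has dimension $2n-3$. Since
$$
\dim p'_jL_{S_j}=2n-2<2(2n-3),
$$
at most one $\lambda_i$ is nonzero.

\medskip
\noindent\emph{Step 3:} The classes agree.
\smallskip

The $p'_j$ are linearly independent, so they are multiples of distinct
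$p_i$. Reorder them so that $p'_i$ is a multiple of $p_i$. Then
$\sum p'_i=\sum p_i$ and the independence of the $p_i$ give $p'_i=p_i$ for
all $i$. Now apply Lemma~\ref{oneclass} to each class.
\end{proof}

\begin{proof}[Proof of Theorems \ref{MainThm} and \ref{GeneralThm}]
Fix $\bT$ and let $X=\phi_{\bT}^{-1}(E)$. As $\dim E<\dim W_{\bT}$, this is
a proper algebraic subset of $\cc^m$. By Lemma~\ref{unique}, the conclusion
of Definition~\ref{Identifiability} holds for every $\theta\notin X$, for
the trees and for the continuous parameters.

It remains to restore the condition $\sum\pi_i=1$, which defines a
hyperplane $H\subseteq\cc^m$. Multiplying all weights by a nonzero scalar
preserves goodness and multiplies the mixture by that scalar. So $W$ and $E$
are cones, and $X$ is invariant under this rescaling of the weights. If $X$
contained $H$, it would contain every point with $\sum\pi_i\neq0$, and hence
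all of $\cc^m$. Thus $X\cap H$ is a proper algebraic subset of $H$. The
continuous parameters of the statistical model have nonempty interior in the
real points of $H$, so $X$ meets them in a proper algebraic subset, of
Lebesgue measure zero. This proves Theorem~\ref{GeneralThm}, and the case
$r=3$ gives Theorem~\ref{MainThm}.
\end{proof}

The variety $W_{\bT}$ is the cone over the join $V_{T_1}*\cdots*V_{T_r}$ of
the Jukes-Cantor varieties of the trees. We therefore also recover the
noncontainment of joins, which is the form in which Theorem~\ref{MainThm} is
established in \cite{LS}.

\begin{cor}
Let $r\geq3$ and $n\geq2r$. If two lists $\bS$ and $\bT$ of $r$ binary trees
on $[n]$ differ as multisets, then $W_{\bT}\not\subseteq W_{\bS}$.
\end{cor}

\begin{proof}
Both varieties are irreducible of dimension $m$, so a containment would be
an equality. By Chevalley's theorem, the images of $\phi_{\bT}$ and
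$\phi_{\bS}$ would each contain a dense Zariski open subset of this variety.
They would then share a point outside $E$, contrary to Lemma~\ref{unique}.
\end{proof}

\end{document}
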